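\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Z}{\mathcal Z}
\newcommand{\U}{\mathcal U}
\newcommand{\D}{\mathcal D}
\newcommand{\e}{\epsilon}
\newcommand{\be}{\boldsymbol e}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\gap}{\epsilon_{\rm sad}}

\title{Gradient-Free Optimization for Non-Smooth Saddle Point Problems:\\
the Exact Threshold and Oracle Complexity under Lipschitz Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study non-smooth stochastic convex-concave problems in dimension $d$ with a two-point
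zeroth-order oracle whose values carry adversarial $L$-Lipschitz noise. Dvinskikh, Tominin, Tominin
and Gasnikov reached accuracy $\e$ for $L\lesssim \e/(R\sqrt d)$, where $R$ is the radius of the
feasible set, and conjectured that polynomially many oracle calls cannot cope with more noise. We
disprove this conjecture. On every convex compact feasible set the threshold is exactly $\e/R$,
with constant one. Below it, $O\big(dM^2R^2/(\e^2-L^2R^2)\big)$ calls suffice for an $M$-Lipschitz
objective. On Euclidean balls we prove a matching lower bound, uniformly in $L$ up to the
threshold. The method is projected stochastic descent with increasing stepsizes, averaged over two
independent runs. We also treat non-Euclidean proximal setups and the $r$-growth condition. Finally,
for noise with an arbitrary concave modulus of continuity we give a single admissibility condition,
which is sharp up to a logarithmic factor in high dimension.
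\end{abstract}

\section{Introduction}

The subject of this paper is the stochastic saddle point problem
\begin{equation}\label{eq:problem}
\min_{x\in\X}\max_{y\in\Y}\ f(x,y),\qquad f(x,y)\triangleq\E_\xi[f(x,y,\xi)],
\end{equation}
with convex compact sets $\X\subset\R^{d_x}$, $\Y\subset\R^{d_y}$ and a convex-concave Lipschitz
objective that need not be differentiable. Convex minimization is the case where $\Y$ is a point.

When the objective comes from a simulator or an approximate model, a method may see only function
values, and these may contain a systematic error $\delta$ that averaging does not remove. Two
questions then arise: how large may $\delta$ be, and how many oracle calls are needed at a given
size of $\delta$? We answer both when size is measured by the Lipschitz constant. Below,
$d=d_x+d_y$, $M$ is the Lipschitz constant of the objective, $R$ is the radius of the smallest
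Euclidean ball containing $\X\times\Y$, and $\e$ is the target duality gap.

\paragraph{Related Work.}
Without systematic error, two-point methods need $\Theta(dM^2R^2/\e^2)$ calls on a Euclidean ball
\cite{duchi,shamir}. Beznosikov et al.\ \cite{beznosikov} treated saddle point problems under bounded
noise. The closest work, and our starting point, is that of Dvinskikh, Tominin, Tominin and
Gasnikov \cite{source}. Their Theorem~1 states that zeroth-order mirror descent retains its
noiseless complexity in two cases:
\begin{equation}\label{eq:old}
|\delta|\le\Delta=O\Big(\frac{\e^2}{\D M\sqrt d}\Big),\qquad\text{or}\qquad
\delta\ \text{is $L$-Lipschitz with}\ L=O\Big(\frac{\e}{\D\sqrt d}\Big).
\end{equation}
Here $\D\ge R$ is the diameter in the chosen proximal setup.

The first case is well studied. For convex minimization with polynomially many calls, the threshold
for $\Delta$ is $\max\{\e^2/(MR\sqrt d),\,\e/d\}$ up to logarithmic factors \cite{belloni,li}.
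Pasechnyuk-Vilensky et al.\ \cite{pasechnyuk} sharpened the logarithms. The level
$\e^2/(MR\sqrt d)$ has also been obtained for heavy-tailed objectives \cite{kornilov} and for
adaptive accelerated methods \cite{dorn}.

We know of no improvement of the second case. Section~5 of \cite{source} gives a heuristic argument
that it cannot be improved, and conjectures that $\mathrm{Poly}(d,1/\e)$ calls do not suffice once
$L\gg\e/(\D_2\sqrt d)$, in particular for $L=\e/\D_2$, where $\D_2$ is the Euclidean diameter.
Since $R\le\D_2/\sqrt2$ by Jung's theorem, our Theorem~\ref{th:main} refutes both statements.
Table~\ref{tab} compares the bounds.

Removing $\sqrt d$ takes only a short observation: Lipschitz noise biases the two-point estimate by
at most $L$ (Lemma~\ref{lm:bias}). The usual analysis of inexact gradients
\cite{daspremont,devolder} would then give an error of $L\D_2+O(MR\sqrt{d/N})$ after $N$ steps. This
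has neither the right threshold nor the right rate near it. We show that the two sources of error
add in squares, as $R\sqrt{L^2+O(dM^2/N)}$, and that this is optimal.

\begin{table}[h]
\centering\small
\caption{Results for saddle point problems in the Euclidean setup, with $M=R=1$.}\label{tab}
\begin{tabular}{llll}
\toprule
\textsc{Paper}&\textsc{Noise}&\textsc{Oracle calls}&\textsc{Admissible noise}\\
\midrule
\cite{beznosikov}&bounded&$O(d/\e^2)$&$\Delta\lesssim\e^2/d$\\
\cite{source}&bounded&$O(d/\e^2)$&$\Delta\lesssim\e^2/\sqrt d$\\
\cite{source}&Lipschitz&$O(d/\e^2)$&$L\lesssim\e/\sqrt d$\\
This work&Lipschitz&$\Theta\big(d/(\e^2-L^2)\big)$&$L<\e$ (exact)\\
This work&modulus $h$&$O(d/\e^2)$&$h(\e/\sqrt d)\lesssim\e^2/\sqrt d$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Contribution.}
\begin{itemize}
\item On every feasible set, the admissible Lipschitz constants of the noise have supremum exactly
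$\e/R$ (Theorems~\ref{th:main} and~\ref{th:threshold}).
\item The complexity below the threshold is $O\big(dM^2R^2/(\e^2-L^2R^2)\big)$. On balls this is
optimal up to a numerical constant, already for convex minimization (Theorem~\ref{th:lower}).
\item The factor $\sqrt d$ also disappears in the $\ell_p$ proximal setups and under the $r$-growth
condition, with no loss in the number of calls (Theorems~\ref{th:prox} and~\ref{th:restart}).
\item For a concave modulus of continuity, one condition at the single scale $\e/(M\sqrt d)$
replaces both cases of \eqref{eq:old}. On high-dimensional balls it is necessary up to a
logarithmic factor (Corollary~\ref{cor:modulus} and Theorem~\ref{th:modulus}).
\end{itemize}

\paragraph{Paper Organization.}
Section~\ref{sec:alg} contains the algorithm and the main theorem. Section~\ref{sec:restart} adds
restarts. Section~\ref{sec:upper} gives the impossibility results. Proofs not given in the text
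are in the appendix.

\section{Zeroth-order algorithm}\label{sec:alg}

\subsection{Notation and assumptions}

We write $z=(x,y)\in\Z\triangleq\X\times\Y$ and assume $d\ge2$. The norm $\|\cdot\|$ is Euclidean,
and $\mathrm{Proj}$ is the Euclidean projection onto $\Z$. Let
\[
R\triangleq\min_{z\in\Z}\max_{u\in\Z}\|z-u\|>0,
\]
and let $z^\circ$ attain the minimum. The duality gap of $\hat z=(\hat x,\hat y)\in\Z$ is
\[
\gap(\hat z)\triangleq\max_{y\in\Y}f(\hat x,y)-\min_{x\in\X}f(x,\hat y).
\]
As in \cite{source}, the oracle may be called slightly outside $\Z$. All functions are measurable
and are defined on a product $\U\supset\Z$ of two open convex sets. Whenever a smoothing radius
$\tau$ is used, $\U$ is assumed to contain the closed $\tau$-neighborhood of $\Z$.

\begin{assumption}[Objective]\label{as:f}
The function $f$ is convex-concave on $\U$. For all $z,z'\in\U$ we have
$|f(z,\xi)-f(z',\xi)|\le M(\xi)\|z-z'\|$, where $\E[M(\xi)^2]\le M^2$.
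\end{assumption}

\begin{assumption}[Noise]\label{as:noise}
For all $z,z'\in\U$ we have $|\delta(z)-\delta(z')|\le L\|z-z'\|+2\Delta$.
\end{assumption}

Lipschitz noise is the case $\Delta=0$, and noise bounded by $\Delta$ is covered by $L=0$. In
particular, $f$ is $M$-Lipschitz, so $\gap(z^\circ)\le MR$ and only $\e<MR$ is of interest.

\subsection{Black-box oracle and gradient approximation}

One oracle call draws a fresh sample $\xi$ and returns $\varphi(z,\xi)\triangleq f(z,\xi)+\delta(z)$
at two points chosen by the method. Let $\be$ be uniform on the unit sphere of $\R^d$, and let
$J(x,y)\triangleq(x,-y)$. We use the symmetric estimate of \cite{shamir,source}:
\begin{equation}\label{eq:g}
g(z,\xi,\be)\triangleq\frac d{2\tau}\big(\varphi(z+\tau\be,\xi)-\varphi(z-\tau\be,\xi)\big)\,J\be .
\end{equation}

\subsection{Randomized smoothing}

For a Lipschitz function $\phi$ put $\phi^\tau(z)\triangleq\E\,\phi(z+\tau\tilde\be)$, with
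$\tilde\be$ uniform in the unit ball. Smoothing does not increase the Lipschitz constant. By
\cite[Lemma~2.1]{flaxman} and the symmetry of $\be$,
\begin{equation}\label{eq:flax}
\nabla\phi^\tau(z)=\E\Big[\frac d{2\tau}\big(\phi(z+\tau\be)-\phi(z-\tau\be)\big)\be\Big].
\end{equation}
Put $F\triangleq J\nabla f^\tau$. The following standard fact links $F$ to the duality gap.

\begin{lemma}\label{lm:gap}
Let $\hat z=\sum_k w_kz^k$ be a convex combination of points of $\Z$. For every $u=(x,y)\in\Z$,
\[
f(\hat x,y)-f(x,\hat y)\le\sum_k w_k\la F(z^k),z^k-u\ra+2\tau M .
\]
\end{lemma}

For $q\in[2,\infty]$ let $a_q\triangleq(\E\|\be\|_q^4)^{1/4}$, and let
\[
\beta\triangleq L+\sqrt d\,\Delta/\tau .
\]

\begin{lemma}\label{lm:bias}
Under Assumptions~\ref{as:f} and~\ref{as:noise}, for every $z\in\Z$ the estimate $g=g(z,\xi,\be)$
satisfies
\[
\|\E g-F(z)\|\le\beta,\qquad \E\|g\|^2\le2d(M+\beta)^2,\qquad \E\|g\|_q^2\le9da_q^2(M+\beta)^2 .
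\]
\end{lemma}

The corresponding bias bound in \cite{source} is $\sqrt d\,L$. It comes from replacing the increment
of $\delta$ by its absolute value before averaging over $\be$. We apply \eqref{eq:flax} to the noise
itself instead.

\subsection{Algorithm and its convergence rate}

Algorithm~\ref{alg} uses increasing stepsizes and decreasing averaging weights. This is the scheme
of Lacoste-Julien, Schmidt and Bach \cite{lacoste} for strongly convex problems, run backwards in
time. Their scheme uses up a quadratic term supplied by strong convexity. The reversed scheme
produces such a term, and we spend it on the bias. The two runs are combined in the analysis as in
cross-fitting \cite{cross}.

\begin{algorithm}[h]
\caption{Zeroth-order descent with increasing stepsizes}\label{alg}
\begin{algorithmic}[1]
\REQUIRE number of iterations $N$, parameter $\kappa>0$, smoothing radius $\tau$
\STATE $\gamma_k\leftarrow\dfrac2{\kappa(N+1-k)}$ and $w_k\leftarrow\dfrac{2(N+1-k)}{N(N+1)}$ for $k=1,\dots,N$
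\FOR{$i=1,2$, independently}
\STATE $z^1\leftarrow z^\circ$
\FOR{$k=1,\dots,N$}
\STATE sample $\xi^k,\be^k$ independently and set $g^k\leftarrow g(z^k,\xi^k,\be^k)$
\STATE $z^{k+1}\leftarrow\mathrm{Proj}(z^k-\gamma_kg^k)$
\ENDFOR
\STATE $\hat z_i\leftarrow\sum_{k=1}^Nw_kz^k$
\ENDFOR
\ENSURE $\hat z\leftarrow(\hat z_1+\hat z_2)/2$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:f} and~\ref{as:noise} hold, and let
\begin{equation}\label{eq:cond}
LR<\e\le MR,\qquad 0<\tau\le\frac{\e-LR}{16M},\qquad \Delta\le\frac{\tau(\e-LR)}{2R\sqrt d}.
\end{equation}
Then Algorithm~\ref{alg} with $\kappa=\e/R^2$ and
\[
N=\Big\lceil\frac{352\,dM^2R^2}{\e^2-L^2R^2}\Big\rceil
\]
makes $2N$ oracle calls and returns $\hat z\in\Z$ with $\E[\gap(\hat z)]\le\e$.
\end{theorem}

\begin{example}[Lipschitz noise]
Let $\Delta=0$. Every $L<\e/R$ is admissible, and $\tau$ may be arbitrarily small. For
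$L\le0.99\,\e/R$ the number of calls is $O(dM^2R^2/\e^2)$, as without noise.
\end{example}

\begin{example}[Bounded noise]
For $L=0$ and the largest $\tau$, condition \eqref{eq:cond} reads $\Delta\le\e^2/(32MR\sqrt d)$.
This recovers the first case of \eqref{eq:old}.
\end{example}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Put $\e_0\triangleq\e-LR$. By \eqref{eq:cond},
\begin{equation}\label{eq:beta}
\beta R\le\e-\e_0/2,\qquad \beta\le M,\qquad 2\tau M\le\e_0/8 .
\end{equation}
Within one run, write $g^k=F(z^k)+b^k+n^k$, where $n^k$ is $g^k$ minus its conditional expectation
given the past. By Lemma~\ref{lm:bias}, $\|b^k\|\le\beta$ and
$\E\|n^k\|^2\le\E\|g^k\|^2\le\sigma^2\triangleq8dM^2$. Note that $\sum_kw_k=1$.

\medskip\noindent\textbf{Step 1} (the stepsizes produce a quadratic term).
Let $\lambda_k\triangleq\kappa(N+1-k)^2/(N(N+1))$ for $k=0,\dots,N$. For $k\ge1$,
\[
\frac{w_k}{\gamma_k}=\lambda_k,\qquad \lambda_k+\kappa w_k\le\lambda_{k-1},\qquad
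w_k\gamma_k=\frac4{\kappa N(N+1)} .
\]
Fix $u\in\Z$. The projection is non-expansive, so
\[
w_k\la g^k,z^k-u\ra\le\frac{\lambda_k}2\big(\|z^k-u\|^2-\|z^{k+1}-u\|^2\big)+\frac{w_k\gamma_k}2\|g^k\|^2 .
\]
Add $\frac{\kappa w_k}2\|z^k-u\|^2$ to both sides and sum over $k$. The distances on the right
telescope, which gives
\begin{equation}\label{eq:step1}
\sum_kw_k\Big[\la g^k,z^k-u\ra+\frac\kappa2\|z^k-u\|^2\Big]
\le\frac{\lambda_0}2\|z^1-u\|^2+\frac2{\kappa N(N+1)}\sum_k\|g^k\|^2 .
\end{equation}

\medskip\noindent\textbf{Step 2} (the quadratic term absorbs the bias).
Completing the square,
\[
\la b^k,z^k-u\ra+\frac\kappa2\|z^k-u\|^2=\frac\kappa2\Big\|z^k+\frac{b^k}\kappa-u\Big\|^2-\frac{\|b^k\|^2}{2\kappa}.
\]
Define three random quantities that do not depend on $u$:
\[
p\triangleq\sum_kw_k\Big(z^k+\frac{b^k}\kappa\Big),\qquad \bar n\triangleq\sum_kw_kn^k,\qquad
Q\triangleq\frac2{\kappa N(N+1)}\sum_k\|g^k\|^2-\sum_kw_k\la n^k,z^k\ra .
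\]
By \eqref{eq:step1} and the convexity of $\|\cdot\|^2$, for all $u\in\Z$ simultaneously,
\begin{equation}\label{eq:step2}
\sum_kw_k\la F(z^k),z^k-u\ra\le\frac{\lambda_0}2\|z^1-u\|^2+\frac{\beta^2}{2\kappa}+Q
+\la\bar n,u\ra-\frac\kappa2\|p-u\|^2 .
\end{equation}
The $n^k$ are martingale differences, and $\sum_kw_k^2=\frac{2(2N+1)}{3N(N+1)}\le\frac4{3N}$. Hence
\begin{equation}\label{eq:mom}
\E Q\le\frac{2\sigma^2}{\kappa N},\qquad \E\bar n=0,\qquad \E\|\bar n\|^2\le\frac{4\sigma^2}{3N}.
\end{equation}

\medskip\noindent\textbf{Step 3} (the remaining square absorbs the randomness of the other run).
Maximizing \eqref{eq:step2} over $u$ directly would leave the term $\la\bar n,p\ra$. Its mean need
not vanish, because later iterates and biases depend on earlier samples. We therefore average
\eqref{eq:step2} over the runs $i=1,2$ and pair $\bar n_i$ with $p_{3-i}$. For every $u$,
\[
\la\bar n_i,u\ra-\frac\kappa2\|p_{3-i}-u\|^2\le\la\bar n_i,p_{3-i}\ra+\frac{\|\bar n_i\|^2}{2\kappa}.
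\]
Also $\|z^1-u\|\le R$. Lemma~\ref{lm:gap}, applied to all $2N$ points, now gives the pathwise bound
\[
\gap(\hat z)\le\frac{\lambda_0R^2}2+\frac{\beta^2}{2\kappa}+2\tau M
+\frac12\sum_{i=1}^2\Big[Q_i+\la\bar n_i,p_{3-i}\ra+\frac{\|\bar n_i\|^2}{2\kappa}\Big].
\]
The runs are independent, so $\E\la\bar n_i,p_{3-i}\ra=0$. With \eqref{eq:mom} and
$\lambda_0=\kappa(1+1/N)$ we obtain
\begin{equation}\label{eq:rate}
\E[\gap(\hat z)]\le\frac{\kappa R^2}2\Big(1+\frac1N\Big)
+\frac1{2\kappa}\Big(\beta^2+\frac{16\sigma^2}{3N}\Big)+2\tau M .
\end{equation}

\medskip\noindent\textbf{Step 4} (parameters).
Substitute $\kappa=\e/R^2$ and $\sigma^2=8dM^2$, and use $\e\le MR$:
\[
\E[\gap(\hat z)]\le\frac\e2+\frac{\beta^2R^2}{2\e}+\frac{22\,dM^2R^2}{\e N}+2\tau M .
\]
By \eqref{eq:beta}, the first two terms add up to at most $(\e+\beta R)/2\le\e-\e_0/4$. The third is
at most $\e_0(\e+LR)/(16\e)\le\e_0/8$, and the last is at most $\e_0/8$.
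\end{proof}

\begin{remark}[Errors add in squares]
Inequality \eqref{eq:rate} holds for all $\kappa>0$ and $N\ge1$ as soon as $\beta\le M$. For
$\Delta=0$ and $L\le M$, the best $\kappa$ gives
$\E[\gap(\hat z)]\le R\sqrt{L^2+O(dM^2/N)}+2\tau M$, with $\tau$ as small as we wish. For fixed
$L>0$, the excess over $LR$ thus decays like $1/N$, although $f$ is neither smooth nor strongly
convex-concave.
\end{remark}

We say that $\delta$ has \emph{modulus} $h$ if $|\delta(z)-\delta(z')|\le h(\|z-z'\|)$ for all
$z\ne z'$, where $h:(0,\infty)\to[0,\infty)$ is concave and non-decreasing.

\begin{corollary}\label{cor:modulus}
Let Assumption~\ref{as:f} hold, let $\e\le MR$, and let $\delta$ have a modulus $h$ with
\begin{equation}\label{eq:modulus}
\frac{h(t)}t\le\frac\e{2R}\qquad\text{at}\qquad t=\frac\e{32M\sqrt d}.
\end{equation}
Then Algorithm~\ref{alg} with $\kappa=\e/R^2$, $\tau=\e/(32M)$ and $N=\lceil470\,dM^2R^2/\e^2\rceil$
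gives $\E[\gap(\hat z)]\le\e$.
\end{corollary}

\begin{proof}
Monotonicity and concavity give $h(s)\le h(t)(1+s/t)$ for all $s>0$. So Assumption~\ref{as:noise}
holds with $L=\e/(2R)$ and $\Delta=\e t/(4R)$, and these values satisfy \eqref{eq:cond}.
\end{proof}

\begin{example}[H\"older noise]\label{ex:holder}
For $h(s)=Hs^\nu$ with $\nu\in[0,1]$, every $H\le\frac\e{2R}\big(\frac\e{32M\sqrt d}\big)^{1-\nu}$
is admissible. The parameters of the algorithm do not depend on $\nu$.
\end{example}

\subsection{Non-Euclidean proximal setups}

Let $p\in[1,2]$ and $1/p+1/q=1$. Let $\omega$ be a prox-function on $\Z$ that is $1$-strongly convex
in the $\ell_p$-norm, with Bregman divergence
$V(u,z)\triangleq\omega(u)-\omega(z)-\la\nabla\omega(z),u-z\ra$. Put $z^1\triangleq\arg\min_\Z\omega$
and $\D^2\triangleq2\max_{u\in\Z}V(u,z^1)$. This $\D$ is at most the diameter used in \cite{source}.
To keep the exact threshold, we add to mirror descent a Euclidean pull towards $z^\circ$:
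\begin{equation}\label{eq:md}
v^k=g(z^k,\xi^k,\be^k)+\frac\beta R(z^k-z^\circ),\qquad
z^{k+1}=\arg\min_{u\in\Z}\big\{\gamma\la v^k,u\ra+V(u,z^k)\big\}.
\end{equation}

\begin{theorem}\label{th:prox}
Let Assumptions~\ref{as:f} and~\ref{as:noise} and condition \eqref{eq:cond} hold. Run \eqref{eq:md}
with
\[
N=\Big\lceil\frac{56^2\,da_q^2M^2\D^2}{(\e-LR)^2}\Big\rceil,\qquad
\gamma=\frac{\D}{7a_qM\sqrt{dN}} .
\]
Then $\hat z=\frac1N\sum_{k=1}^Nz^k$ satisfies $\E[\gap(\hat z)]\le\e$.
\end{theorem}

For $L\le0.99\,\e/R$ this is the number of calls in \cite[Theorem~1]{source}, while the admissible
Lipschitz constant is larger by a factor of order at least $\sqrt d$.

\begin{example}[$\ell_1$-norm]
On a product of two simplices with the entropy setup, $R\le\sqrt2$, $\D^2=O(\log d)$, and
$a_\infty^2=O(\log d/d)$ by \cite[Lemma~4]{shamir}. Thus $O(M^2\log^2d/\e^2)$ calls suffice for every
$L\le\e/2$. The guarantee in \cite{source} requires $L=O(\e/\sqrt{d\log d})$.
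\end{example}

\section{Zeroth-order algorithm with restarts}\label{sec:restart}

Under a growth condition the relevant radius shrinks with $\e$, and more noise can be tolerated. We
use the restart technique of \cite{juditsky} in the Euclidean setup. Let $z^\star=(x^\star,y^\star)$
be a saddle point, and put $\hat\e_{\rm sad}(z)\triangleq f(x,y^\star)-f(x^\star,y)$.

\begin{assumption}[$r$-growth]\label{as:growth}
For some $r\ge2$ and $\mu>0$, all $z\in\Z$ satisfy $\frac\mu2\|z-z^\star\|^r\le\hat\e_{\rm sad}(z)$.
\end{assumption}

\begin{theorem}\label{th:restart}
Let Assumptions~\ref{as:f}--\ref{as:growth} hold, let $\e<MR$, and put
$\ell(\e)\triangleq(\mu/4)^{1/r}\e^{1-1/r}$. Suppose that
\[
L\le\frac{\ell(\e)}8,\qquad \Delta\le\frac{\e\,\ell(\e)}{64M\sqrt d}.
\]
Then a single run of Algorithm~\ref{alg}, restarted as in Appendix~\ref{app:restart} with
$\tau=\e/(8M)$, returns $\hat z$ with $\E[\hat\e_{\rm sad}(\hat z)]\le\e$ after
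$O\big(dM^2\mu^{-2/r}\e^{-2(r-1)/r}\big)$ oracle calls.
\end{theorem}

The corresponding condition in \cite[Theorem~2]{source} is $L\lesssim\ell(\e)/\sqrt d$.

\section{Upper bounds on the admissible noise}\label{sec:upper}

In this section an algorithm may be randomized and adaptive, may query any points of $\U=\R^d$, and
outputs a point of $\Z$. It \emph{reaches accuracy $\e$} if $\E[\gap(\hat z)]\le\e$ for every
objective satisfying Assumption~\ref{as:f} and every noise in the given class.

\subsection{Lipschitz noise}

\begin{theorem}\label{th:threshold}
Let $\X,\Y$ be any convex compact sets. If $\e<\min\{L,M\}R$, then no algorithm reaches accuracy
$\e$ under $L$-Lipschitz noise, whatever the number of calls.
\end{theorem}

\begin{proof}
For $\|v\|\le\min\{L,M\}$ take $f(z,\xi)=\la Jv,z\ra$ and $\delta=-f$. The oracle always returns
zero, so $\bar z\triangleq\E\hat z\in\Z$ does not depend on $v$. We have
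$\E[\gap(\hat z)]=\max_{u\in\Z}\la v,\bar z-u\ra$. The maximum of this over $v$ is
$\min\{L,M\}\max_{u\in\Z}\|\bar z-u\|\ge\min\{L,M\}R$.
\end{proof}

With Theorem~\ref{th:main}, this identifies the threshold as $\e/R$ for every $\e<MR$. The next
result shows that the growth of the complexity near the threshold is unavoidable. For the rest of
the section, $\X$ and $\Y$ are Euclidean balls centered at the origin, with radii $R_x>0$ and
$0\le R_y\le R_x$, and $d_x\ge\max\{2,d_y\}$. Then $R^2=R_x^2+R_y^2$. The choice $R_y=0$ gives convex
minimization.

\begin{theorem}\label{th:lower}
Let $LR\le\e\le MR/34$. If an algorithm with $T$ oracle calls reaches accuracy $\e>0$ under
$L$-Lipschitz noise, then $LR<\e$ and
\[
T\ge\frac{dM^2R^2}{18432\,(\e^2-L^2R^2)} .
\]
This holds even if the noise is linear and every $f(\cdot,\xi)$ is convex-concave.
\end{theorem}

The minimax number of calls is therefore $\Theta\big(dM^2R^2/(\e^2-L^2R^2)\big)$, with constants
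that do not depend on $L$. For $L=0$ this is the known bound of \cite{duchi,shamir}.

\subsection{Noise with a general modulus}

\begin{theorem}\label{th:modulus}
Let $0<\e\le MR_x/8$ and suppose that $\theta\triangleq\sqrt{2\log(16T+8)/d_x}\le1/32$. If
\[
\frac{h(t_T)}{t_T}\ge\frac{12\e}{R_x}\qquad\text{at}\qquad
t_T\triangleq22\max\Big\{\frac{\theta\e}M,\ \frac{\theta^2R_x}4\Big\},
\]
then no algorithm with $T$ calls reaches accuracy $\e$ under noise with modulus $h$.
\end{theorem}

Consider the high-dimensional regime $\e\ge\theta MR_x/4$, and let $t$ be the scale in
\eqref{eq:modulus}. Then $t\le t_T=O(t\sqrt{\log(T+1)})$. Since $h$ is non-decreasing, condition
\eqref{eq:modulus} cannot be weakened by more than a factor $O(\sqrt{\log(T+1)})$, for any modulus.
In Example~\ref{ex:holder} the gap is $O((\log(T+1))^{(1-\nu)/2})$. Taking $h(s)=\min\{Ls,2\Delta\}$
shows that, up to such factors, noise which is both bounded and Lipschitz is admissible only if one
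of the two properties suffices alone.

\section*{Conclusion}

Lipschitz adversarial noise can be tolerated exactly up to the level $\e/R$, whatever the dimension
and the feasible set. On balls, the price of approaching this level is to replace $\e^2$ by
$\e^2-L^2R^2$ in the noiseless complexity.

Our guarantees are in expectation. We do not improve the order of the admissible bounded noise, and
for $\e\ll MR/\sqrt d$ condition \eqref{eq:modulus} need not be optimal for non-Lipschitz moduli
(see \cite{li}). We also do not claim that the dependence on $\e-LR$ in Theorem~\ref{th:prox} is
optimal.

\appendix

\section{Proofs of auxiliary lemmas}

\begin{proof}[Proof of Lemma~\ref{lm:gap}]
The function $f^\tau$ is convex-concave on $\Z$, so
$\la F(z^k),z^k-u\ra\ge f^\tau(x^k,y)-f^\tau(x,y^k)$. By Jensen's inequality, the weighted sum of the
right-hand sides is at least $f^\tau(\hat x,y)-f^\tau(x,\hat y)$. Finally, $|f^\tau-f|\le\tau M$
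on $\Z$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:bias}]
Define
\[
\delta_1(z)\triangleq\Delta+\inf_{z'\in\U}\{\delta(z')+L\|z-z'\|\},\qquad \delta_2\triangleq\delta-\delta_1 .
\]
The choice $z'=z$ gives $\delta_1\le\delta+\Delta$, and Assumption~\ref{as:noise} gives
$\delta_1\ge\delta-\Delta$. Thus $\delta_1$ is finite and $L$-Lipschitz, and $|\delta_2|\le\Delta$.
Write $g=(A_1+A_2)J\be$, where $A_1$ and $A_2$ are the scalar factors in \eqref{eq:g} formed from
$f(\cdot,\xi)+\delta_1$ and from $\delta_2$, respectively. Then $|A_2|\le d\Delta/\tau$.

\emph{Bias.} By \eqref{eq:flax}, $\E[A_1\be]=\nabla f^\tau(z)+\nabla\delta_1^\tau(z)$, and
$\|\nabla\delta_1^\tau(z)\|\le L$. For a unit vector $v$ we have $\E\la\be,v\ra^2=1/d$, so
$|\E[A_2\la\be,v\ra]|\le\sqrt d\,\Delta/\tau$. Since $J$ is an isometry, the first claim follows.

\emph{Moments} (compare \cite{shamir}). Fix $\xi$ and put $\Lambda=M(\xi)+L$. As a function of
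$\be$, $A_1$ is odd and $d\Lambda$-Lipschitz. The Poincar\'e inequality on the unit sphere states that
$\mathrm{Var}\,\phi\le\E\|\nabla\phi\|^2/(d-1)$. Applying it to $A_1$ and to $A_1^2$ gives
\[
\E_{\be}A_1^2\le\frac{d^2\Lambda^2}{d-1}\le2d\Lambda^2,\qquad
\E_{\be}A_1^4\le\frac{4d^2\Lambda^2}{d-1}\,\E_{\be}A_1^2+(\E_{\be}A_1^2)^2\le20d^2\Lambda^4 .
\]
By the Cauchy--Schwarz inequality, $\E_{\be}[A_1^2\|\be\|_q^2]\le\sqrt{20}\,da_q^2\Lambda^2$. Since
$\E\Lambda^2\le(M+L)^2$, Minkowski's inequality yields
\begin{align*}
\sqrt{\E\|g\|^2}&\le\sqrt{2d}\,(M+L)+d\Delta/\tau\le\sqrt{2d}\,(M+\beta),\\
\sqrt{\E\|g\|_q^2}&\le3a_q\sqrt d\,(M+L)+a_qd\Delta/\tau\le3a_q\sqrt d\,(M+\beta).\qedhere
\end{align*}
\end{proof}

\section{Proof of Theorem~\ref{th:prox}}

Put $\e_0=\e-LR$; the inequalities \eqref{eq:beta} still hold. Let $\bar v^k$ be the conditional
expectation of $v^k$ given the past, and let $n^k=v^k-\bar v^k$.

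\medskip\noindent\textbf{Step 1} (the pull towards $z^\circ$ absorbs the bias).
Fix $u\in\Z$ and put $s=\|z^k-u\|$. Then
\[
2\la z^k-z^\circ,z^k-u\ra=\|z^k-z^\circ\|^2+s^2-\|u-z^\circ\|^2\ge s^2-R^2 .
\]
Together with Lemma~\ref{lm:bias}, this gives
\begin{equation}\label{eq:anchor}
\la F(z^k)-\bar v^k,z^k-u\ra\le\beta s-\frac\beta{2R}(s^2-R^2)=\beta R-\frac\beta{2R}(s-R)^2\le\beta R .
\end{equation}

\medskip\noindent\textbf{Step 2} (mirror descent).
The added term in \eqref{eq:md} has Euclidean norm at most $\beta$, hence $\ell_q$-norm at most
$\beta$. Also $a_q^2\ge\E\be_1^2=1/d$. By Lemma~\ref{lm:bias} and $\beta\le M$,
\[
\E\|v^k\|_q^2\le\sigma^2\quad\text{and}\quad\E\|n^k\|_q^2\le4\sigma^2,\qquad
\text{where }\sigma\triangleq7a_qM\sqrt d .
\]
For arbitrary vectors $v^k$ and any stepsize $\gamma$, mirror descent satisfies
\cite[Lemma~2.1]{njls}
\[
\max_{u\in\Z}\sum_{k=1}^N\la v^k,z^k-u\ra\le\frac{\D^2}{2\gamma}+\frac\gamma2\sum_{k=1}^N\|v^k\|_q^2 .
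\]
For $\gamma=\D/(\sigma\sqrt N)$, the right-hand side has expectation at most $\sigma\D\sqrt N$.

Following \cite{njls}, let $\tilde z^k$ be the auxiliary mirror descent sequence that starts at
$z^1$ and uses the vectors $-n^k$ with stepsize $\gamma/2$. For this sequence, the same inequality
has a right-hand side with expectation at most $2\sigma\D\sqrt N$. Now
\[
\la\bar v^k,z^k-u\ra=\la v^k,z^k-u\ra+\la-n^k,\tilde z^k-u\ra+\la n^k,\tilde z^k-z^k\ra .
\]
The last term does not depend on $u$ and has mean zero. Hence
$\E\max_u\sum_k\la\bar v^k,z^k-u\ra\le3\sigma\D\sqrt N$.

\medskip\noindent\textbf{Step 3.}
By Lemma~\ref{lm:gap}, \eqref{eq:anchor}, \eqref{eq:beta} and the choice of $N$,
\[
\E[\gap(\hat z)]\le\beta R+2\tau M+\frac{3\sigma\D}{\sqrt N}
\le\Big(\e-\frac{\e_0}2\Big)+\frac{\e_0}8+\frac{3\e_0}8=\e .\tag*{\qed}
\]

\section{Proof of Theorem~\ref{th:restart}}\label{app:restart}

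Let $S=\lceil\log_2(MR/\e)\rceil$. For $s=0,\dots,S$ put
\[
\e_s=2^{S-s}\e,\qquad \rho_s=(4\e_s/\mu)^{1/r},\qquad \ell_s=\e_s/\rho_s=\ell(\e_s).
\]
Set $\hat z_{(0)}=z^\circ$. Stage $s=1,\dots,S$ performs one run of Algorithm~\ref{alg} from
$z^1=\hat z_{(s-1)}$, with $\kappa=\e_s/(4\rho_s^2)$ and $N_s=\lceil171\,dM^2/\ell_s^2\rceil$. Its
weighted average is $\hat z_{(s)}$, and the output is $\hat z_{(S)}$.

We have $\hat\e_{\rm sad}(z)\le M\|z-z^\star\|$ on $\Z$, and some $z\in\Z$ has $\|z-z^\star\|\ge R$.
So Assumption~\ref{as:growth} forces $\mu R^{r-1}\le2M$, and therefore $\ell_s\le\ell(MR)\le M$ for
$s\ge1$. The hypotheses on the noise give $\beta\le\ell(\e)/4\le\ell_s/4\le M$. Thus
\eqref{eq:step2} and \eqref{eq:mom} apply with $\sigma^2=8dM^2$. Their derivation did not use the
choice of the starting point.

We show by induction that $\E[\hat\e_{\rm sad}(\hat z_{(s)})]\le\e_s$. For $s=0$ this follows from
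$\hat\e_{\rm sad}(z^\circ)\le MR\le\e_0$. If it holds for $s-1$, then Assumption~\ref{as:growth},
$r\ge2$ and Jensen's inequality give $\E\|\hat z_{(s-1)}-z^\star\|^2\le\rho_s^2$. Take $u=z^\star$ in
\eqref{eq:step2}, drop the last term, and take expectations. With $\lambda_0\le2\kappa$ and
Lemma~\ref{lm:gap},
\[
\E[\hat\e_{\rm sad}(\hat z_{(s)})]
\le\kappa\rho_s^2+\frac1{2\kappa}\Big(\beta^2+\frac{4\sigma^2}{N_s}\Big)+2\tau M
\le\frac{\e_s}4+\frac{2\e_s}{\ell_s^2}\Big(\frac{\ell_s^2}{16}+\frac{3\ell_s^2}{16}\Big)+\frac\e4\le\e_s .
\]
Finally, $N_s\le172\,dM^2/\ell_s^2$ and $\ell_{s-1}^2\ge2\ell_s^2$. Hence
$\sum_sN_s\le344\,dM^2/\ell(\e)^2$. \qed

\section{Proof of Theorem~\ref{th:lower}}

One direction is hidden by the adversarial noise, and the remaining directions of $\X$ are hidden by
the randomness of $\xi$. A known quadratic term limits what the algorithm can gain from weak
information about the latter. The information bound in Step~2 follows Assouad's method as used in
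\cite{duchi}. We may assume $T\ge1$.

\medskip\noindent\textbf{Step 1} (instances).
Write $x=(x_1,x')$ with $x'\in\R^n$, where $n=d_x-1\ge d/4$. Let $y_1$ be the first coordinate of
$y$. Put
\[
\kappa=\frac{4\e}{R^2},\qquad \rho^2=\min\Big\{\frac{nM^2}{96T},\ 9\kappa^2R_x^2\Big\}.
\]
Let $\psi(x')=\frac\kappa2\|x'\|^2$ for $\|x'\|\le R$, and $\psi(x')=\kappa R\|x'\|-\kappa R^2/2$
otherwise. This function is convex and $\kappa R$-Lipschitz. For $\iota\in\{\pm1\}$ and
$s\in\{\pm1\}^n$, put $v=\rho s/\sqrt n$ and
\[
\delta(z)=\iota\,\frac LR\,(R_xx_1-R_yy_1),\qquad
f(z,\xi)=\psi(x')-\la v+\xi,x'\ra-\delta(z),\qquad
\xi\sim\mathcal N\Big(0,\frac{M^2}{4n}I_n\Big).
\]
The noise is $L$-Lipschitz. The function $f(\cdot,\xi)$ is convex-concave, with Lipschitz constant at
most
\[
\kappa R+\rho+L+\|\xi\|\le17\e/R+\|\xi\|\le M/2+\|\xi\| .
\]
Since $\E\|\xi\|^2=M^2/4$, Assumption~\ref{as:f} holds. Draw $\iota$ and $s$ uniformly and
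independently. The oracle returns $\psi(x')-\la v+\xi,x'\ra$, so $\iota$ is independent of the output.

\medskip\noindent\textbf{Step 2} (little is learned about $v$).
Let $\mathcal H$ consist of the random seed of the algorithm and all oracle answers, and let $P_s$ be
its law given $s$. Let $s^{(j)}$ be $s$ with coordinate $j$ flipped. We use, in turn, Pinsker's
inequality, the independence of the coordinates of $s$, and the convexity of the Kullback--Leibler
divergence:
\[
\E\big[\E[s_j\mid\mathcal H]^2\big]\le2I(s_j;\mathcal H)\le2I(s_j;\mathcal H\mid s_{-j})
\le\E\,\mathrm{KL}(P_s\,\|\,P_{s^{(j)}}).
\]
Given the past, the answer to call $k$ is a function of $\Pi_k(v+\xi)$. Here $\Pi_k$ is the orthogonal
projection onto the span of the $x'$-parts of the two query points, and it has rank at most two.
Let $e_j$ be the $j$th basis vector. The chain rule, data processing and the formula for the
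divergence between Gaussians give
\[
\sum_j\mathrm{KL}(P_s\,\|\,P_{s^{(j)}})
\le\sum_{k=1}^T\E_{P_s}\sum_j\frac{8\rho^2}{M^2}\|\Pi_ke_j\|^2\le\frac{16T\rho^2}{M^2}\le\frac n6 .
\]
Hence $\E\|\E[v\mid\mathcal H]\|^2\le\rho^2/6$. The output is a function of $\mathcal H$, so
\begin{equation}\label{eq:gain}
\E\Big[\frac\kappa2\|\hat x'\|^2-\la v,\hat x'\ra\Big]
\ge-\frac{\E\|\E[v\mid\mathcal H]\|^2}{2\kappa}\ge-\frac{\rho^2}{12\kappa}.
\end{equation}

\medskip\noindent\textbf{Step 3} (the duality gap).
Let $u'=v/(3\kappa)$, so that $\|u'\|\le R_x$. Define
\[
u_x=\Big(\iota\sqrt{R_x^2-\|u'\|^2},\ u'\Big)\in\X,\qquad u_y=(\iota R_y,0,\dots,0)\in\Y .
\]
Then $\gap(\hat z)\ge f(\hat x,u_y)-f(u_x,\hat y)$. The terms containing $\iota\hat x_1$ and
$\iota\hat y_1$ have mean zero. We also have $R_x\sqrt{R_x^2-\|u'\|^2}\ge R_x^2-\|u'\|^2$ and
$L/R\le\kappa$. With \eqref{eq:gain} this gives
\[
\e\ge\E[\gap(\hat z)]\ge\frac LR(R_x^2+R_y^2)+\frac{\rho^2}{3\kappa}
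-\frac{3\kappa}2\cdot\frac{\rho^2}{9\kappa^2}-\frac{\rho^2}{12\kappa}=LR+\frac{\rho^2}{12\kappa}.
\]
If $\rho=3\kappa R_x$, the last term is $\frac34\kappa R_x^2\ge\frac32\e$, which is impossible. So
$\rho^2=nM^2/(96T)$, and
\[
\e^2-L^2R^2\ge\e(\e-LR)\ge\frac{nM^2R^2}{4608\,T}\ge\frac{dM^2R^2}{18432\,T}.\tag*{\qed}
\]

\section{Proof of Theorem~\ref{th:modulus}}

We hide a direction inside a double cone, as in \cite{li}, and use the support function of a
spherical belt, as in \cite{pasechnyuk}. Those papers control the amplitude of the noise. Here we
need its amplitude and its Lipschitz constant to be small at once, and we achieve this by smoothing
the maximum in the construction of \cite{pasechnyuk}.

\medskip\noindent\textbf{Step 1} (objective).
Put $\alpha=4\e/R_x$ and $m=\min\{M,\alpha/\theta\}$. Then $\alpha\le m/2$ and $m\theta\le\alpha$.
Let $\psi:\R\to\R$ be given by $\psi(0)=0$ and $\psi'(s)=\min\{1,\max\{0,s/(16\e)\}\}$. For a unit
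vector $\zeta\in\R^{d_x}$ define
\begin{align*}
S_\zeta(x)&=\max\{\la v,x\ra:\ \|v\|\le1,\ |\la v,\zeta\ra|\le\theta\},\\
f_\zeta(x)&=\psi\big(mS_\zeta(x)+\alpha\la\zeta,x\ra\big)-\alpha\la\zeta,x\ra .
\end{align*}
We take $f(x,y,\xi)=f_\zeta(x)$, so that $\gap(\hat z)=f_\zeta(\hat x)-\min_\X f_\zeta$. The function
$f_\zeta$ is convex. Each of its subgradients is a convex combination of $-\alpha\zeta$ and a vector
of norm at most $m$, so it is $M$-Lipschitz. Since $S_\zeta(R_x\zeta)=\theta R_x$,
\[
\min_\X f_\zeta\le f_\zeta(R_x\zeta)\le\psi(8\e)-4\e=-2\e .
\]

\medskip\noindent\textbf{Step 2} (noise).
Call $x$ \emph{visible} if $|\la\zeta,x\ra|\le\theta\|x\|$. At such points $S_\zeta(x)=\|x\|$. Put
\[
W(x)=\alpha\la\zeta,x\ra+\psi(m\|x\|)-\psi\big(m\|x\|+\alpha\la\zeta,x\ra\big).
\]
Then $f_\zeta(x)+W(x)=\psi(m\|x\|)$ at visible points.

If $\|x\|\ge32\e/m$, both arguments of $\psi$ are at least $16\e$, and $W(x)=0$. If
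$0<\|x\|\le32\e/m$, we use that $0\le\psi'\le1$ and that $\psi'$ is $1/(16\e)$-Lipschitz:
\[
|W(x)|\le\alpha|\la\zeta,x\ra|,\qquad
\|\nabla W(x)\|\le\alpha+m\,\frac{\alpha|\la\zeta,x\ra|}{16\e}\le3\alpha .
\]
Thus $W$ is $3\alpha$-Lipschitz on $\R^{d_x}$, and $|W|\le B\triangleq32\alpha\theta\e/m$ at visible
points.

Let $\delta(x,y)$ be $W(x)$ truncated to $[-B,B]$. Since $2B/(3\alpha)=64\theta\e/(3m)\le t_T$,
\[
|\delta(z)-\delta(z')|\le3\alpha\min\{\|z-z'\|,\ t_T\}\le h(\|z-z'\|).
\]
The last inequality holds because $h$ is non-negative, concave and non-decreasing, with
$h(t_T)\ge3\alpha t_T$. At visible points the oracle returns $\psi(m\|x\|)$, which does not depend on
$\zeta$. Moreover, $f_\zeta\ge-B\ge-16\theta\e\ge-\e/2$ there. So a visible output has duality gap at
least $3\e/2$.

\medskip\noindent\textbf{Step 3} (hiding).
Fix the random seed and run the algorithm against the function $\psi(m\|x\|)$. This produces $2T$
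query points and an output, none of which depends on $\zeta$. Let $\zeta$ be uniform on the sphere.
A fixed point fails to be visible with probability at most $2e^{-d_x\theta^2/2}$
\cite[Lemma~2.2]{ball}. By the union bound and the choice of $\theta$, all $2T+1$ points are visible
with probability at least $3/4$. On that event, by induction on the calls, the run on
$(f_\zeta,\delta)$ is the same run. Averaging over $\zeta$ and the seed gives
$\E[\gap(\hat z)]\ge\frac34\cdot\frac32\,\e>\e$. Hence the algorithm fails for some $\zeta$. \qed

\end{document}
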